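# The Degree of Local Lyapunov Functionals for Polynomial PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially stable equilibrium of a polynomial ODE has a quadratic Lyapunov function on a small ball. We ask whether the same holds for polynomial Partial Differential Equations (PDEs) on $L_2$-balls. The candidates are the distributed polynomials of distributed sum-of-squares programming, which have piecewise polynomial kernels, and they must be comparable to the squared norm. The answer is no. For every $d\ge3$, we give a scalar semilinear heat equation for which the least degree of such a Lyapunov functional, however small the ball, is exactly $d$. For $u_t=u_{ss}+F(u)_s+f(u)$ with Dirichlet conditions, no linear drift and a stable linearization, we find the least degree for all polynomials $F$ and $f$: it is two, three or infinite. We also show that, unless the leading term of $f$ is damping, this equation is locally exponentially stable in $L_2$ exactly when $\deg f\le\max\{5,\deg F+2\}$. Some stable equations therefore have no distributed polynomial Lyapunov functional on any ball. The lower bounds follow from a description of all distributed polynomials that are bounded on an $L_2$-ball.

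## I. Introduction

In this paper, we study how large the degree of a polynomial Lyapunov Functional (LF) must be to prove local stability of a polynomial PDE. Richardson, Jagt, Peet and Papachristodoulou [1] recently introduced distributed polynomials of arbitrary degree, with a sum-of-squares (SOS) program that searches among them for a LF on an $L_2$-ball. Their Lie derivative formula and their computations use degree two. For an exponentially stable ODE, higher degrees can enlarge the certified region, but degree two always certifies some region. Is a higher degree ever needed for a PDE, if the ball may be as small as we like?

The ODE argument does not apply, because every $L_2$-ball contains tall, narrow states on which the nonlinearity dominates. For example, take a Burgers-type equation with a source and Dirichlet Boundary Conditions (BCs):

$$u_t=u_{ss}+(u^6)_s+u^7,\qquad u(t,0)=u(t,1)=0.\tag{1}$$

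Its linearization is the heat equation. We will see that (1) has no quadratic LF on any $L_2$-ball, while the cubic $\int_0^1(1+7y)u^2\,ds$ is a LF, where $y$ is the primitive of $u$ with mean zero.

For ODEs, exponential stability on a bounded set guarantees a polynomial LF [2], which can be taken to be SOS [3]. The degree required on a fixed ball can be exponentially large in the ratio of the Lipschitz constant to the decay rate [4], but this effect disappears as the ball shrinks. The known ODEs with no local polynomial LF [5], [6] are not exponentially stable. For PDEs, non-quadratic LFs have been used to improve global stability limits of fluid flows [7], [8]. Coercive quadratic LFs can also fail to exist for abstract linear systems (see [9] and its references). The obstruction studied here is different, since the energy is a LF for the linearization in each of our examples.

Equations such as (1) have mostly been studied for their steady states and blow-up [10], [11]. Without convection, the critical power of the source for $L_2$ data is five [12]. Weighted energy estimates show that convection can prevent blow-up when the source grows no faster than the flux [13]. To treat stronger sources, we adapt the interaction functionals of Varadhan and Bony, which Golse and Perthame [14] applied to scalar conservation laws. Related dispersive estimates for unbounded data appear in [15]. To our knowledge, neither the $L_2$ stability threshold below nor the least degree of a local LF has been determined before.

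**Contribution:** We prove that the distributed polynomials bounded on an $L_2$-ball are spanned by iterated integrals of $u$ and $u^2$ with polynomial weights (Thm. 1). We use this to compute the least degree of a local LF for polynomial convection-reaction-diffusion equations with constant coefficients, Dirichlet BCs, no linear drift and a stable linearization. We also decide which of these equations are stable (Thm. 2). Finally, for each integer $N\ge1$, we show that the least degree for

$$u_t=u_{ss}+(u^7)_s+u^8-s^Nu^9,\qquad u_s(t,0)=u(t,1)=0\tag{2}$$

is exactly $N+2$ (Thm. 3).

## II. Notation

Integrals without limits are over $s\in[0,1]$. We write $\|\cdot\|$ for the $L_2$ norm, $\rho:=\|u\|$, and $C_c^\infty:=C_c^\infty(0,1)$. Constants $C$ may depend on the PDE, the functional and the ball, but not on the state. Iterated integrals are denoted by

$$I_a^b(g_1,\dots,g_k):=\int_{a<\theta_1<\dots<\theta_k<b}g_1(\theta_1)\cdots g_k(\theta_k)\,d\theta,$$

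with value $1$ if $k=0$. If $u\in H^1$ vanishes at an endpoint, then $\|u\|\le\|u\|_\infty\le\|u_s\|$ and $\|u\|_\infty^2\le2\rho\|u_s\|$. Hence

$$\int|u|^3\le\rho\|u_s\|^2,\qquad\int u^2|u_s|\le\rho\|u_s\|^2,\qquad\int u^6\le4\rho^4\|u_s\|^2.\tag{3}$$

## III. The Lyapunov Degree of a Polynomial PDE

Let $X\subset H^n[0,1]$, $n\ge1$, be defined by $n$ homogeneous linear BCs for which $\partial_s^n:X\to L_2$ is invertible. The inverse $\mathcal T$ is an integral operator whose kernel is polynomial on each side of the diagonal [1, Lem. 1]. The function $v:=\partial_s^nu$ is the fundamental state.

**Definition 1.** A *Distributed Polynomial* (DP) on $X$ is a linear combination of the functionals $I_0^1(s^{j_1}v,\dots,s^{j_k}v)$, with integers $k,j_i\ge0$. Its degree is the largest degree of a nonzero homogeneous part.

After relabelling the integration variables, these are the distributed polynomials parametrized by Functional-PI operators in [1, Defs. 3 and 5]. We also obtain a DP from $I_0^1(g_1,\dots,g_k)$ whenever the $g_i$ are polynomials in $s$, $u$ and a primitive of $u$ that has mean zero or vanishes at $0$. To see this, express $u$ and its primitive through $v$, split the domain by the order of all variables, and integrate, as in [1, Lem. 4].

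We consider second order PDEs

$$u_t=u_{ss}+F(u)_s+f(s,u),\qquad u(t)\in X,\tag{4}$$

with the BCs of (1) or (2). Here $F$ and $f$ are polynomials with $F(0)=F'(0)=0$ and $f(s,0)=0$.

We use the following standard facts [16], [17]. Each $u_0\in X$ gives a unique maximal classical solution in $C([0,T);X)\cap C^1([0,T);L_2)$, which is smooth for $t>0$. If the solution is bounded in $L_\infty$, then $T=\infty$. The comparison principle holds. We also note that $u_0$ is Lipschitz, so $|u_0|$ has majorants in $X$ with norm arbitrarily close to $\|u_0\|$.

**Definition 2.** A functional $V$ on $X$, with derivative $\dot V$ along solutions, is a *local LF* if there exist $r\in(0,1]$, $\epsilon,C>0$ and $\lambda\ge0$ such that

$$\epsilon\|u\|^2\le V(u)\le C\|u\|^2,\qquad\dot V(u)\le-2\lambda V(u)\tag{5}$$

for all $u\in X$ with $\|u\|\le r$. It is *strict* if $\lambda>0$. The *Lyapunov degree* $d^*$ is the least degree of a DP that is a local LF, with $d^*:=\infty$ if there is none.

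Every feasible point of the program in [1, Thm. 1] satisfies (5). That program is therefore infeasible for LFs of degree below $d^*$, whatever the radius, the multipliers and the degrees of the kernels. Our lower bounds allow $\lambda=0$, and all the LFs that we construct are strict.

**Definition 3.** The PDE is *locally exponentially stable* if there exist $M,\lambda>0$ such that every solution with $\|u_0\|$ sufficiently small is global and satisfies

$$\|u(t)\|\le Me^{-\lambda t}\|u_0\|.\tag{6}$$

A strict local LF gives (6) on the interval of existence, by the sublevel set argument in [1, Thm. 1]. We prove global existence separately.

## IV. Distributed Polynomials Bounded on an $L_2$-Ball

A DP is parametrized by the highest derivative of $u$, whereas (5) bounds it by the norm of $u$ itself. In this section, we identify the DPs that obey such a bound and derive a necessary condition for one of them to be a LF.

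### A. Structure

**Theorem 1.** *Let $X$ be as in Def. 1, of any order $n$, and let $r>0$. A functional on $X$ is a DP of degree at most $d$ that is bounded on $\{u\in X:\|u\|\le r\}$ if and only if it is a linear combination of*

$$I_0^1(s^{j_1}u^{e_1},\dots,s^{j_k}u^{e_k}),\qquad e_i\in\{1,2\},\quad\textstyle\sum_ie_i\le d.\tag{7}$$

*Proof.* See Appendix A. ∎

Call $s^ju$ and $s^ju^2$ *letters*. A *coefficient* $P(s;u)$ is a linear combination of products

$$s^jI_0^s(\ell_1,\dots,\ell_i)\,I_s^1(\ell_{i+1},\dots,\ell_k)$$

in which each $\ell$ is a letter. The parts of $P$ that are homogeneous in $u$ are again coefficients. We write $\deg P$ for the largest degree of a part that is not identically zero, with $\deg0=-\infty$.

**Lemma 1.** *Let $P$ be a coefficient.*

*(a) $P$ is continuous on $[0,1]\times L_2$. On each $L_2$-ball it is bounded, satisfies $|\partial_sP|\le C(1+u(s)^2)$, and*

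$$|P(s;u)-P(s;\tilde u)|\le C\big(\|u-\tilde u\|_{L_1}+\|u^2-\tilde u^2\|_{L_1}\big).\tag{8}$$

*(b) If $\partial_sP=P_0+uP_1$ for all $u\in C_c^\infty$, where $P_0$ and $P_1\ne0$ are coefficients, then $\deg P>\deg P_1$.*

*Proof.* An iterated integral is multilinear and is bounded by the product of the $L_1$ norms of its arguments. This gives (a).

For (b), suppose that $\deg P\le j:=\deg P_1$. The part of degree $j+1$ of the identity reads $0=\tilde P_0+u\tilde P_1$, where $\tilde P_1$ is the top part of $P_1$. At an interior point $s$, a narrow bump changes $u(s)$ by one and, by (8), changes $\tilde P_0$ and $\tilde P_1$ arbitrarily little. Thus $\tilde P_1=0$, a contradiction. ∎

### B. The Lie Derivative

Define the polynomials

$$q(z):=\int_0^z2\zeta F'(\zeta)\,d\zeta,\qquad G(z):=zq(z)-z^2F(z).$$

If $F$ has leading term $c_Fz^m$, then $q$ and $G$ have leading terms $c_qz^{m+1}$ and $c_Gz^{m+2}$, where $c_q=\frac{2m}{m+1}c_F$ and $c_G=\frac{m-1}{m+1}c_F$.

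**Lemma 2.** *Let a DP $V$ of degree $d$ be a local LF for (4). There exist coefficients $A,A_0$ of degree at most $d-1$, $B,B_0$ of degree at most $d-2$, and $\Gamma$ of degree at most $d-3$, such that*

$$\partial_sB=B_0+u\Gamma,\qquad B(s;0)\ge\epsilon,\qquad A_0(s;0)=0,\tag{9}$$

*and, for all $u\in C_c^\infty$ with $\|u\|\le r$,*

$$\int\big(2Buf-\Gamma G-B_0q-A_0F+Af\big)\le C\big(1+\|u_s\|^2\big).\tag{10}$$

*Proof.* By Thm. 1, $V$ is a combination of the terms (7), so it is differentiable on $L_2$. Consider one term, with letters $\ell_i=s^{j_i}u^{e_i}$, and set

$$\begin{aligned}S_i&:=s^{j_i}I_0^s(\ell_1,\dots,\ell_{i-1})\,I_s^1(\ell_{i+1},\dots,\ell_k),\\ Q_i&:=s^{j_i+j_{i+1}}I_0^s(\ell_1,\dots,\ell_{i-1})\,I_s^1(\ell_{i+2},\dots,\ell_k),\end{aligned}$$

with $Q_0=Q_k=0$. The gradient of this term is $A+2uB$, where $A:=\sum_{e_i=1}S_i$ and $B:=\sum_{e_i=2}S_i$.

In $\partial_sA$ and $\partial_sB$, collect the derivatives of the factors $s^{j_i}$ into $A_0$ and $B_0$. The rest of $\partial_sS_i$ is $u^{e_{i-1}}Q_{i-1}-u^{e_{i+1}}Q_i$. The two occurrences of $Q_i$ cancel when $e_i=e_{i+1}$. With $\Gamma:=\sum_{i<k}(e_{i+1}-e_i)Q_i$, we obtain

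$$\partial_sA=A_0-u^2\Gamma,\qquad\partial_sB=B_0+u\Gamma.$$

These identities and the degree bounds extend to $V$ by linearity.

By (5), $V$ has no constant or linear part, so $A_0(s;0)=0$. Its quadratic part is $\int B(s;0)u^2+O(\|u\|_{L_1}^2)$, and this is at least $\epsilon\|u\|^2$. Concentrating $u$ near a point gives $B(s;0)\ge\epsilon$.

Finally, $\dot V=\int(A+2uB)(u_{ss}+F(u)_s+f)$. Integrating by parts, with $2uF(u)_s=q(u)_s$, shows that the left side of (10) equals

$$\dot V+\int\big(2Bu_s^2+(A_0+2uB_0+u^2\Gamma)u_s\big).$$

Now use $\dot V\le0$, Lem. 1(a) and (3). ∎

Expanding $f$, $F$, $q$ and $G$ puts the integrand of (10) in the form $\sum_kP_k(s;u)u^k$, with coefficients $P_k$. The next Lemma shows that diffusion cannot compensate for a leading power above six.

**Lemma 3.** *In the setting of Lem. 2, suppose that $k\ge7$ and $P_j=0$ for all $j>k$. Then $P_k(s;u)z^k\le0$ for all $s\in[0,1]$, $\|u\|<r$ and $z\in\mathbb R$. In particular, $P_k=0$ if $k$ is odd.*

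*Proof.* Fix $s_*\in(0,1)$, $u_*\in C_c^\infty$ with $\|u_*\|<r$, and a nonzero $U\ge0$ in $C_c^\infty(-1,1)$. Let

$$u:=u_*+hU\big((s-s_*)/\delta\big),\qquad\delta:=|h|^{-9/4}.$$

As $h\to\pm\infty$, we have $u\to u_*$ in $L_2$ and $1+\|u_s\|^2=O(|h|^{13/2}\delta)$. By Lem. 1(a), the left side of (10) is $h^k\delta\,\big(P_k(s_*;u_*)\int_{\mathbb R}U^k+o(1)\big)$. Dividing by $|h|^k\delta$ gives the sign condition, which extends by continuity. A polynomial that vanishes on a ball is zero. ∎

## V. Construction of Lyapunov Functionals

In this section and the next, we consider

$$u_t=u_{ss}+F(u)_s+f(u),\qquad u(t,0)=u(t,1)=0,\tag{11}$$

where $F(0)=F'(0)=f(0)=0$ and $\alpha:=f'(0)<\pi^2$. Let $c_Fz^m$ and $c_fz^p$ be the leading terms of $F$ and $f$, with $m:=0$ if $F=0$ and $p:=0$ if $f=0$. We call $f$ *damping* if $p$ is odd and $c_f<0$.

With $\nu:=\min\{1,1-\alpha/\pi^2\}$, the Poincaré inequality gives

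$$\|u_s\|^2-\alpha\|u\|^2\ge\nu\|u_s\|^2.\tag{12}$$

The reflection $s\mapsto1-s$ replaces $F$ by $-F$ and preserves DPs and their degrees. In the constructions that use $c_F$, we may therefore assume $c_F>0$. We take $\rho\le1$ throughout.

### A. Polynomial Functionals

The following identity is a weighted, viscous form of the interaction identity in [14, Sec. 2]. A weight that depends on a primitive of $u$ produces the term $G$, whose degree exceeds that of the energy flux $q$.

**Lemma 4.** *Let $u$ solve (4), and suppose that $y_s=u$ and $y_t=u_s+F(u)+e$. For smooth $w=w(s)$ and $a=a(y)$, the functional $V=\int wau^2$ satisfies*

$$\begin{aligned}\dot V={}&\big[wa(2uu_s+q)\big]_0^1+\int2wa\,(uf-u_s^2)\\&-\int w'a\,(2uu_s+q)+\int wa'\,(u^2e-u^2u_s-G).\end{aligned}\tag{13}$$

*Proof.* We have $(u^2)_t=(2uu_s+q(u))_s-2u_s^2+2uf$. Multiply by $wa$ and integrate by parts, using $(wa)_s=w'a+wa'u$. Then add $\int wa'u^2y_t$. ∎

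For (11), take $y:=(\mathcal Tu)_s$, the primitive of $u$ with mean zero. Then $|y|\le\rho$ and $|\mathcal Tu|\le\rho$. Moreover, $e_s=f(u)$ and $\int e=-\int F(u)$, so

$$|e|\le\int\big(|F(u)|+|f(u)|\big).\tag{14}$$

**Lemma 5.** *Equation (11) has a strict local LF that is a DP of*

*(a) degree two, if $p\le5$ or $f$ is damping;*

*(b) degree two, if $m$ is odd and $p\le m$;*

*(c) degree at most three, if $m\ge2$ is even and $p\le m+1$.*

*Proof.* (a) Here $zf(z)\le\alpha z^2+C(|z|^3+z^6)$. By (3) and (12), $V=\|u\|^2$ satisfies $\dot V\le-(2\nu-C\rho)\|u_s\|^2$.

(b) Let $\mathcal D:=\|u_s\|^2+\int u^{m+1}$. Take $w:=(1+s)^j$, with $j$ so large that $c_qw'-2|c_f|w\ge2$. Since $m+1$ is even, there is $C_1>0$ with

$$2wzf(z)-w'q(z)+w''z^2\le C_1z^2-z^{m+1}$$

for all $s$ and $z$. By (13) with $a=1$, we get $\frac{d}{dt}\int wu^2\le C_1\|u\|^2-\mathcal D$. Also $\|y\|^2=-\langle\mathcal Tu,u\rangle\le\pi^{-2}\|u\|^2$, and so

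$$\begin{aligned}\tfrac{d}{dt}\|y\|^2&=-2\|u\|^2+2\alpha\|y\|^2+2\int\big(yF-(\mathcal Tu)(f-\alpha u)\big)\\&\le-2\nu\|u\|^2+C\rho\mathcal D.\end{aligned}$$

Thus $V:=\int wu^2+\frac{C_1}{2\nu}\|y\|^2$ satisfies $\dot V\le-(1-C\rho)\mathcal D$.

(c) Let $\mathcal D:=\|u_s\|^2+\int u^{m+2}$, and choose $\kappa$ with $\kappa c_G\ge2|c_f|+2$. The polynomial $2zf-2\alpha z^2-\kappa G+z^{m+2}$ is divisible by $z^3$ and negative for large $|z|$. It is therefore at most $C|z|^3$.

Let $V:=\int a(y)u^2$, where $a$ is a polynomial with $a(0)=1$ and $a'(0)=\kappa$. Then $a(y)=1+O(\rho)$ and $a'(y)=\kappa+O(\rho)$. By (14), $\int u^2|e|\le C\rho^2(\rho+\mathcal D)\le C\rho\mathcal D$. Hence (13), (3) and (12) give

$$\dot V\le-2\|u_s\|^2+\int(2uf-\kappa G)+C\rho\mathcal D\le-(\nu-C\rho)\mathcal D.$$

The choice $a=1+\kappa y$ gives a DP of degree at most three.

In each case $V$ is comparable to $\|u\|^2$ for small $\rho$, and $\|u_s\|\ge\|u\|$. So $V$ is a strict local LF. ∎

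In (c) one may instead take $a=\frac12+\frac12(1+\kappa y)^2$. This gives a LF in the SOS class $\Sigma_4$ of [1].

### B. A Non-Polynomial Functional

A stronger source can be handled by letting the energy at two points interact through an antisymmetric weight. The kinetic functionals of [14] use a similar device.

**Lemma 6.** *If $m\ge4$ and $p\le m+2$, then (11) has a strict local LF.*

*Proof.* Define

$$\Phi(a,b):=a^2b^2\,\frac{b^{m-1}-a^{m-1}}{(a^2+b^2)^{(m-1)/2}},\qquad\mathcal I(u):=\iint_{s<\theta}\Phi(u(s),u(\theta))\,ds\,d\theta,$$

with $\Phi(0,0):=0$. The fraction is homogeneous of degree zero and smooth away from the origin. Hence $\Phi\in C^2$, with

$$|\Phi|\le Ca^2b^2,\qquad|\Phi_a|\le C|a|b^2,\qquad|\Phi_{aa}|\le Cb^2.$$

In particular, $|\mathcal I|\le C\rho^4$. Since $\Phi$ is antisymmetric,

$$\dot{\mathcal I}=\iint\operatorname{sgn}(\theta-s)\,\Phi_a(u(s),u(\theta))\,u_t(s)\,ds\,d\theta.$$

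For fixed $b=u(\theta)$, we have $\Phi_a(u,b)u_t=\partial_s\chi-\Phi_{aa}(u,b)u_s^2+\Phi_a(u,b)f$, where

$$\chi:=\Phi_a(u,b)u_s+\int_0^u\Phi_a(\zeta,b)F'(\zeta)\,d\zeta.$$

The function $\chi$ vanishes at both endpoints, so $\int\operatorname{sgn}(\theta-s)\partial_s\chi\,ds=2\chi(\theta)$. The term $\Phi_a(u,u)u_s$ is the derivative of a function of $u$ and integrates to zero. With $\mathcal D:=\|u_s\|^2+\int|u|^{m+3}$, it follows that

$$\dot{\mathcal I}\le2\int H(u)+C\rho^2\mathcal D,\qquad H(z):=\int_0^z\Phi_a(\zeta,z)F'(\zeta)\,d\zeta.$$

Because $\Phi(0,z)=\Phi(z,z)=0$, integration by parts gives

$$H(z)=-z^5(\operatorname{sgn}z)^{m-1}\int_0^1\Phi(\xi,1)F''(\xi z)\,d\xi.$$

Since $\Phi(\xi,1)>0$ on $(0,1)$, this is $-c_H|z|^{m+3}+O(|z|^5+|z|^{m+2})$ for some $c_H>0$. Choose $K$ with $Kc_H\ge|c_f|+1$. Then

$$2zf(z)+2KH(z)\le2\alpha z^2+C|z|^3-|z|^{m+3}.$$

By (3) and (12), $V:=\|u\|^2+K\mathcal I$ satisfies $\dot V\le-(\nu-C\rho)\mathcal D$. Also $V=(1+O(\rho^2))\|u\|^2$. ∎

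## VI. Classification of Convection-Reaction-Diffusion Equations

We now combine the necessary conditions with the constructions. Two further Lemmas settle global existence and instability.

**Lemma 7.** *Let $m\ge4$, $p\le m+2$ and $c_F<0$. Let $u\ge0$ be a classical solution on $[0,T)$ of the differential equation in (11), with $u(t,0)=0$ and either $u(t,1)=0$ or $u_s(t,1)=0$. If $u$ is bounded in $L_2$, then it is bounded in $L_\infty$.*

*Proof.* See Appendix B. ∎

**Lemma 8.** *If $p\ge\max\{6,m+3\}$ and $f$ is not damping, then (11) has solutions with $\|u_0\|$ arbitrarily small and $\sup_t\|u(t)\|/\|u_0\|$ arbitrarily large.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Consider (11), with $F(0)=F'(0)=f(0)=0$ and $f'(0)<\pi^2$. If $p\le5$ or $f$ is damping, then the PDE is locally exponentially stable and $d^*=2$. If $p\ge6$ and $f$ is not damping, then the following holds.*

| Case | Degrees | Locally exponentially stable | $d^*$ |
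|---|---|---|---|
| (i) | $m$ odd, $p\le m$ | yes | $2$ |
| (ii) | $m$ even, $p\le m+1$ | yes | $3$ |
| (iii) | $m$ odd, $p=m+1$ | yes | $\infty$ |
| (iv) | $p=m+2$ | yes | $\infty$ |
| (v) | $p\ge m+3$ | no | $\infty$ |

*Proof.* **Stability.** Lem. 8 covers (v). In all other cases, Lems. 5 and 6 give (6) on the interval of existence $[0,T)$. It remains to bound $u$ in $L_\infty$ when $T<\infty$.

If $f$ is damping, large constants are barriers. If $p\le5$, the proof of Lem. 5(a) gives $\int_0^T\|u_s\|^2dt<\infty$, and hence $\int_0^T\|u\|_\infty^4dt<\infty$. The maximum principle then gives

$$\|u(t)\|_\infty\le\|u_0\|_\infty\exp\Big(C\int_0^T(1+\|u\|_\infty^4)\,dt\Big).$$

In (i)–(iv) we have $m\ge4$ and $p\le m+2$. Compare $u$ with a nonnegative solution of small norm and apply Lem. 7, after a reflection if necessary. This bounds $u$ above. Since $-u$ solves an equation of the same form, $u$ is also bounded below.

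**Degree.** The upper bounds come from Lem. 5, and (5) forces $d^*\ge2$. Now let $p\ge6$, let $f$ not be damping, and let a DP $V$ be a local LF. Then $c_fz^{p+1}>0$ for some $z$. By (9) and Lem. 3, the following situation is impossible:

$$P_j=0\ \text{ for all }j>p+1,\qquad P_{p+1}(s;0)=2c_fB(s;0).\tag{15}$$

In (iv) and (v), the term $2Buf$ has higher degree than every other term in (10). So (15) holds, and $d^*=\infty$.

In (iii), the top power $m+2\ge7$ is odd. Lem. 3 gives $2c_fB-c_G\Gamma=0$, so $\Gamma\ne0$ and $\deg\Gamma=\deg B$. This contradicts (9) and Lem. 1(b). Hence $d^*=\infty$.

In (ii), we have $m\ge6$. Suppose that $V$ is quadratic. Then $\Gamma=0$, $B=w(s)$ is a positive polynomial, $B_0=w'$, and $A_0$ is linear in $u$. If $p=m+1$, then (15) holds.

Otherwise $p\le m$. Let $f_m$ be the coefficient of $z^m$ in $f$. Lem. 3 with the odd power $k=m+1$ gives $2f_mw=c_qw'$. For a nonzero polynomial $w$, this forces $f_m=0$ and $w'=0$. Thus $p\le m-1$, and so $m\ge8$.

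If $p=m-1$, then $P_m=2c_fw-c_FA_0$, and (15) holds because $A_0(s;0)=0$. If $p\le m-2$, then Lem. 3 with $k=m$ gives $c_FA_0\ge0$ on a ball. Linearity forces $A_0=0$, and (15) holds again. No quadratic DP is therefore a local LF, and $d^*=3$. ∎

The Burgers and Fisher equations of [1] have $p\le2$, so degree two suffices for them on small balls. In cases (iii) and (iv), the PDE is stable but the program of [1] is infeasible at every degree and radius. One such PDE is $u_t=u_{ss}+(u^4)_s+u^6$.

## VII. Every Lyapunov Degree Occurs

In case (iii), an odd power must cancel exactly, which calls for a weight that is exponential in $y$. In this section, we add a damping term that vanishes to order $N$ at one endpoint. The cancellation is then needed only to finite order, and that order determines the degree.

**Theorem 3.** *For every integer $N\ge1$, the PDE (2) is locally exponentially stable and has $d^*=N+2$.*

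*Proof.* Here $q=\frac74z^8$ and $G=\frac34z^9$. Let $\kappa:=8/3$.

**Upper bound.** Apply Lem. 4 with

$$y:=\int_0^su,\qquad e=-u(0)^7+\int_0^sf,\qquad w:=1+s,\qquad a(y):=\sum_{j=0}^N\frac{(\kappa y)^j}{j!}.$$

Then $V=\int wau^2$ is a DP of degree at most $N+2$, and it is comparable to $\|u\|^2$ for small $\rho$. By (13),

$$\begin{aligned}\dot V={}&-\tfrac74u(0)^8-\int a\big(2wu_s^2+2uu_s+\tfrac74u^8+2ws^Nu^{10}\big)\\&+\int w\big(2a-\tfrac34a'\big)u^9+\int wa'\,(u^2e-u^2u_s).\end{aligned}$$

Let $\mathcal D:=\|u_s\|^2+u(0)^8+\int(u^8+s^Nu^{10})$. We have $a=1+O(\rho)$ and $-\int2uu_s=u(0)^2\le\|u_s\|^2$. So the first line is at most $-(1-C\rho)\mathcal D$.

Next, $2a-\frac34a'=2(\kappa y)^N/N!$. Since $|y|\le\rho\sqrt s$,

$$|y|^N|u|^9\le\rho\,(u^8+s^Nu^{10}).$$

Finally, $|u(0)|^7\le u(0)^2+u(0)^8$ and $|f|\le2(u^8+s^Nu^{10})$, so $|e|\le2\mathcal D$. Together with (3), these estimates bound the second line by $C\rho\mathcal D$. Thus $V$ is a strict local LF.

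**Global existence.** Negative constants are subsolutions, so $u$ is bounded below. From above, compare $u$ with a nonnegative solution $\bar u$, of small initial norm, of (2) without the term $-s^Nu^9$. For that equation, the same computation with $a=e^{\kappa y}$, and without $s^Nu^{10}$ in $\mathcal D$, gives a strict local LF. So $\bar u$ is bounded in $L_2$, and Lem. 7 applies to $\bar u(t,1-s)$.

**Lower bound.** Let a DP of degree $d$ be a local LF, and set $E:=2B-\frac34\Gamma$. By (10), all $u\in C_c^\infty$ in the ball satisfy

$$\int Eu^9\le C\Big(1+\|u_s\|^2+\int(u^8+s^Nu^{10})\Big).\tag{16}$$

Fix $W\in C_c^\infty$, extended by zero, with $\|W\|<r$. Fix $x\in(0,1)$ outside its support, and take $U$ as in the proof of Lem. 3. For small $\sigma>0$, let

$$W_\sigma(s):=\sigma^{-1}W(s/\sigma^2),\qquad u:=W_\sigma\pm\sigma^{-N}U\Big(\frac{s-\sigma^2x}{\sigma^{3N}}\Big).$$

The two terms have disjoint supports. The first has norm $\|W\|$. The second, which we call the spike, has $L_1$ norm $O(\sigma^{2N})$ and squared $L_2$ norm $O(\sigma^N)$. So $u$ lies in the ball, and Lem. 1(a) gives

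$$E(s;u)=E(\sigma^2x;W_\sigma)+O(\sigma^N)$$

on the support of the spike.

The ninth power of the spike has integral $\pm\sigma^{-6N}\int_{\mathbb R}U^9$. The spike contributes $O(\sigma^{-5N})$ to the right side of (16). The term $W_\sigma$ contributes $O(\sigma^{-7})$ to either side, which is $O(\sigma^{-5N})$ when $N\ge2$. Using both signs, we conclude that

$$E(\sigma^2x;W_\sigma)=O(\sigma^N)\qquad\text{if }N\ge2\text{ or }W=0.\tag{17}$$

If $N=1$, taking $W=0$ gives $\Gamma(0;0)=\kappa B(0;0)>0$. Hence $\Gamma\ne0$ and $d\ge3$.

Now let $N\ge2$. Under the substitution $\theta=\sigma^2\xi$, the differential $\theta^jW_\sigma^i\,d\theta$ becomes $\sigma^{2j+2-i}\xi^jW^i\,d\xi$, for $i\in\{1,2\}$. Every coefficient $P$ therefore has a finite expansion

$$P(\sigma^2x;W_\sigma)=\sum_{j\ge0}\sigma^jP^{[j]}(x;W),$$

where each $P^{[j]}$ is a coefficient of degree at most $\deg P$. By (17),

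$$\Gamma^{[j]}=\kappa B^{[j]},\qquad0\le j\le N-1.$$

These identities extend to all $(x,W)$, because both sides are continuous and are polynomial in $W$, and functions vanishing near $x$ are dense in $L_2$.

Rescaling the first identity in (9) gives

$$\partial_xB^{[j+1]}=B_0^{[j-1]}+W\,\Gamma^{[j]},\qquad B_0^{[-1]}:=0.$$

By Lem. 1(b), $\deg B^{[j+1]}>\deg\Gamma^{[j]}$ whenever $\Gamma^{[j]}\ne0$. Since $B^{[0]}(x;0)=B(0;0)>0$, induction gives $\deg\Gamma^{[j]}\ge j$ for $0\le j\le N-1$. Therefore $d-3\ge\deg\Gamma\ge N-1$. ∎

All the equations (2) have the same linearization and the same degree in $u$. These data therefore cannot bound the degree needed for a local LF.

## VIII. Example

In this section, we return to (1), for which $G=\frac57z^8$. Let $y$ be the primitive of $u$ with mean zero, $a:=1+7y$, and $V:=\int au^2$. Since $\int u^2u_s=0$, Lem. 4 gives

$$\dot V=-2\int au_s^2-\int(5-2a)u^8+7\int u^2e.$$

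If $\rho\le1/14$, then $\frac12\le a\le\frac32$. By (14), $|e|\le2\int(u^2+u^8)$. Hence

$$\dot V\le-\big(\pi^2-\tfrac1{14}\big)\|u\|^2\le-6V.$$

It follows that $\|u_0\|\le1/25$ implies $\|u(t)\|\le\sqrt3\,e^{-3t}\|u_0\|$. These solutions are global, by comparison and Lem. 7.

For this PDE, the failure of degree two does not depend on the use of polynomial kernels.

**Lemma 9.** *No functional $\langle u,\mathcal Pu\rangle$, with $\mathcal P$ a bounded self-adjoint operator on $L_2$, is a local LF for (1).*

*Proof.* Otherwise $\mathcal P\succeq\epsilon I$, and on a ball

$$0\ge\dot V(u)+\dot V(-u)=4\langle\mathcal Pu,\,u_{ss}+u^7\rangle.$$

Choose $U\in C_c^\infty(-1,1)$ with $0\le U\le1$, so close to the indicator of $(-1,1)$ that $\|\mathcal P\|\,\|U^7-U\|\le\frac\epsilon2\|U\|$. Let $u:=hU((s-\frac12)/\delta)$ with $\delta:=h^{-9/4}$. As $h\to\infty$, we have $\|u\|\to0$, while

$$\langle\mathcal Pu,u^7\rangle\ge\tfrac\epsilon2h^8\delta\|U\|^2,\qquad\langle\mathcal Pu,u_{ss}\rangle=O(h^{13/2}\delta).$$

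This is a contradiction. ∎

## IX. Conclusion

In this paper, we showed that the degree of a LF matters for polynomial PDEs even on arbitrarily small $L_2$-balls. The main results are:

- **Structure.** The DPs bounded on an $L_2$-ball are spanned by iterated integrals of $u$ and $u^2$ with polynomial weights. A search for a LF satisfying (5) can be restricted to this span without loss.
- **Classification.** For the Dirichlet equations (11), the Lyapunov degree is two, three or infinite. Stability can hold in all three cases.
- **Unbounded degree.** With one spatially varying coefficient and mixed BCs, every integer $d\ge3$ occurs as a Lyapunov degree.

Two questions remain open here. Apart from Lem. 9, our lower bounds concern piecewise polynomial kernels, and more general kernels may lower the degree. Also, we verified (5) for our LFs by direct estimates, and we do not claim that these inequalities have certificates in the particular SOS cone of [1].

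## Appendix: Proofs

### A. Proof of Theorem 1

The functionals (7) are DPs by the remark after Def. 1, and they are bounded on every ball by the Cauchy–Schwarz inequality. The converse uses two classical tools: the characterization of null Lagrangians [18, Thm. 4.7] and the removal of exact forms from iterated integrals [19]. We include the arguments.

Let $\mathcal A$ be the space of polynomials $\ell(s,z_0,z_1,\dots)$ that vanish at $z=0$. Write $\ell[u]:=\ell(s,u,u_s,\dots)$ and $\phi_u(\ell):=\int\ell[u]$. Let $D:=\partial_s+\sum_iz_{i+1}\partial_{z_i}$ be the total derivative, and let $\mathcal S_0$ be the span of all $s^jz_0$ and $s^jz_0^2$.

**Lemma 10.** *Let $J\subset(0,1)$ be an open interval, and let $\ell\in\mathcal A$.*

*(a) If $\phi_u(\ell)=0$ for all $u\in C_c^\infty(J)$, then $\ell\in D\mathcal A$.*

*(b) If $\phi_u(\ell)$ is bounded for $u\in C_c^\infty(J)$ with $\|u\|\le1$, then $\ell\in\mathcal S_0+D\mathcal A$.*

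*Proof.* By interpolating the polynomial $\tau\mapsto\phi_{\tau u}(\ell)$, we may assume that $\ell$ is homogeneous of degree $k\ge1$ in $z$.

(a) The Euler–Lagrange expression $\mathrm{EL}(\ell):=\sum_i(-D)^i\partial_{z_i}\ell$ vanishes on all jets over $J$, so it is the zero polynomial. Modulo $D\mathcal A$, we have $z_ig\equiv-z_{i-1}Dg$ for $i\ge1$. Therefore

$$k\ell=\sum_iz_i\partial_{z_i}\ell\equiv z_0\,\mathrm{EL}(\ell)=0.$$

(b) Give $z_i$ weight $i$ and $s$ weight zero. Let $\sum_js^jg_j(z)$ be the part of $\ell$ of highest weight $\omega$. If $k/2+\omega\le1$, then $\ell\in\mathcal S_0$.

Otherwise, take $u=\delta^{-1/2}U((s-s_*)/\delta)$, with $s_*\in J$, $U\in C_c^\infty(\mathbb R)$ and $\|U\|\le1$. As $\delta\to0$,

$$\phi_u(\ell)=\delta^{1-k/2-\omega}\Big(\sum_js_*^j\int_{\mathbb R}g_j[U]+O(\delta)\Big).$$

Boundedness for every $s_*$ forces $\int_{\mathbb R}g_j[U]=0$ for all $j$ and $U$. If $\omega=0$, this gives $\ell=0$. If $\omega\ge1$, the computation in (a) gives $g_j=Dh_j$, with $h_j$ independent of $s$ and of weight $\omega-1$. Subtracting $D\sum_js^jh_j$ from $\ell$ lowers its highest weight and leaves $\phi_u(\ell)$ unchanged. Induction on $\omega$ completes the proof. ∎

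Now let a DP $V$ be bounded on a ball. By interpolation and scaling, its homogeneous parts are bounded on every ball. By polarization, they are continuous in the $L_2$ norm of $u$. We may therefore assume that $V$ is homogeneous of degree $d\ge1$, and it suffices to identify $V$ on the dense subspace $C_c^\infty$.

The operator $\mathrm{EL}$ is injective on $\mathcal S_0$ and vanishes on $D\mathcal A$. So we can write $\mathcal A=\mathcal S\oplus D\mathcal A$, where $\mathcal S\supseteq\mathcal S_0$ is spanned by elements homogeneous in $z$. Define $I$ linearly on tensors by

$$I(\ell_1\otimes\dots\otimes\ell_k)(u):=I_0^1(\ell_1[u],\dots,\ell_k[u]).$$

By Def. 1, $V$ is a combination of such terms, with factors $s^jz_n$. Split each factor according to $\mathcal S\oplus D\mathcal A$. If the $i$th factor is $Dh$, integration over $\theta_i$ gives $h[u](\theta_{i+1})-h[u](\theta_{i-1})$, where $\theta_0=0$ and $\theta_{k+1}=1$. Each of these two terms either vanishes at an endpoint or merges with a neighbouring factor. Induction on the number of factors gives a finite sum

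$$V=\sum_{k\ge1}I(T_k),\qquad T_k\in\mathcal S^{\otimes k},$$

in which each $T_k$ has total degree $d$ in $z$.

Suppose that $k$ is the largest index with $T_k\notin\mathcal S_0^{\otimes k}$. The terms with larger index are bounded on balls, and hence so is $\tilde V:=\sum_{j\le k}I(T_j)$. Choose disjoint open intervals $J_1<\dots<J_k$ and functions $u_i\in C_c^\infty(J_i)$. Each $\ell[\cdot]$ is additive on functions with disjoint supports, so inclusion–exclusion gives

$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\tilde V\Big(\sum_{i\in S}u_i\Big)=(\phi_{u_1}\otimes\dots\otimes\phi_{u_k})(T_k).$$

Indeed, only terms with an integration variable in every $J_i$ survive.

Fix $i$ and all $u_j$ with $j\ne i$. Contracting $T_k$ with these $\phi_{u_j}$ gives an element $\ell\in\mathcal S$ for which $\phi_{u_i}(\ell)$ is bounded on the unit ball. By Lem. 10(b), $\ell\in\mathcal S_0$. By Lem. 10(a), the functionals $\phi_{u_j}$ separate the points of $\mathcal S$. So $T_k$ vanishes when its $i$th factor is reduced modulo $\mathcal S_0$. This holds for every $i$, and hence $T_k\in\mathcal S_0^{\otimes k}$, a contradiction. ∎

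### B. Proof of Lemma 7

We prove a one-sided gradient bound, using an auxiliary function in the manner of Friedman and McLeod [20]. For $z\ge0$, let

$$g(z):=Kz^3-\Lambda z^2-z+L,\qquad c:=\tfrac12m(m-1)|c_F|.$$

Given $K>0$, choose $\Lambda$ so that $g''+F''\le-c(1+z)^{m-2}$. This is possible because $m\ge4$ and $c_F<0$. Then choose $L$ so large that

$$g\ge\tfrac K2(1+z)^3,\qquad(1+z)|g'|\le4g,\qquad g>\|\partial_su_0\|_\infty.$$

Since $p\le m+2$, these bounds give $|(f/g)'|\le C_fK^{-1}(1+z)^{m-2}$, where $C_f$ depends only on $f$. Choosing $K>C_f/c$ at the outset, we obtain $g''+F''+(f/g)'<0$.

The function $Z:=u_s-g(u)$ is negative at $t=0$ and satisfies

$$Z_t=Z_{ss}+F'Z_s+(g''+F'')u_s^2+f'u_s-g'f.$$

Suppose that its maximum first reaches zero at some $t>0$. This cannot happen at $s=1$, where $u_s\le0$. At $s=0$ the PDE gives $u_{ss}=0$, so $Z=0$ would imply $Z_s=L>0$, which is impossible at a maximum. At an interior maximum,

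$$0\le Z_t\le g^2\big(g''+F''+(f/g)'\big)<0.$$

Hence $u_s<g(u)$ throughout, and

$$\int_0^{u(t,s)}\frac{z^2}{g(z)}\,dz=\int_0^s\frac{u^2u_s}{g(u)}\le\|u(t)\|^2.$$

Since $g$ is cubic, $\int_0^\infty z^2/g\,dz=\infty$. The bound on $u$ follows. ∎

### C. Proof of Lemma 8

Replacing $u$ by $-u$ if necessary, assume that $c_f>0$. Fix $M>1$. Take $U\in C_c^\infty(-1,1)$ with $0\le U\le1$ and $U=1$ on $[-\frac12,\frac12]$. Let $Y(\tau,x)$ solve $Y_\tau=c_fY^p$ with $Y(0,\cdot)=U$, and define $\tau_1$ by $Y(\tau_1,0)=M+1$. On $[0,\tau_1]$, the function $Y$ is smooth and compactly supported in $x$.

Let $\delta:=h^{-9/4}$, and write

$$u(t,s)=h\,\tilde u\big(h^{p-1}t,\ (s-\tfrac12)/\delta\big),\qquad\tilde u(0,\cdot)=U.$$

Then (11) becomes

$$\tilde u_\tau=h^{11/2-p}\,\tilde u_{xx}+h^{13/4-p}F'(h\tilde u)\,\tilde u_x+h^{-p}f(h\tilde u).$$

Let $h\to\infty$. Since $p\ge\max\{6,m+3\}$, the coefficients of $\tilde u_{xx}$ and $\tilde u_x$ tend to zero and the last term tends to $c_f\tilde u^p$, uniformly for bounded $\tilde u$.

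Let $\Lambda$ exceed the Lipschitz constant of $c_fz^p$ on $[-1,M+2]$. On $[0,\tau_1]$, the functions $Y\pm e^{\Lambda(\tau-\tau_1)}$ are super- and subsolutions of the ODE with a uniform margin. For large $h$, they are therefore super- and subsolutions of the rescaled PDE. By comparison, $\tilde u$ exists on $[0,\tau_1]$ and satisfies $|\tilde u-Y|\le1$. At $t_1:=h^{1-p}\tau_1$, this gives

$$\|u(t_1)\|\ge Mh\sqrt\delta\ge\frac{M}{\sqrt2}\|u_0\|,\qquad\|u_0\|\le\sqrt2\,h^{-1/8}.$$

Since $M$ and then $h$ can be taken arbitrarily large, the claim follows. ∎
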